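# The Nursevendor's "Vicious Cycle": Optimality of Equal Loads and a Fixed Ratio Under an Increasing Absence Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nurse is absent, her patients pass to colleagues, who then become more likely to be absent themselves. We add this feedback to the single-shift nursevendor problem and optimize the roster, the assignment of patients, and the use of outside nurses jointly. We assume that nurses have private, i.i.d. workload tolerances with a non-decreasing hazard rate, that the census is known when patients are assigned, that workload costs are convex, and that outside help has a linear cost. We prove that one rule is exactly optimal among all adaptive policies: share patients equally up to a fixed patient-to-nurse ratio, and cover the rest from outside. The ratio is explicit and depends on neither the roster nor the census. The resulting cost is convex in the roster size for every census distribution with finite mean. The same argument shows that equal cost shares maximize expected welfare among Moulin mechanisms, for any number of agents with continuous i.i.d. monotone-hazard values and a symmetric concave cost.

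## 1. Introduction and Literature Review

A hospital unit that loses a nurse must still care for her patients. It can spread them over the remaining staff, concentrate them on a few nurses to protect the others, or pay for outside help. The choice matters because heavier loads cause further absences, a pattern that Unruh et al. (2007) call a vicious cycle. Some jurisdictions, notably California, limit the number of patients per nurse by law.

Green, Savin and Savva (2013), hereafter GSS, found that absenteeism in an emergency department rises with the workload nurses anticipate. They built this effect into a newsvendor model in which each of $y$ scheduled nurses is absent independently, with a probability that depends on $y$. The vicious cycle motivates their study but is not part of their model: one absence never causes another, and the unit's nurse-to-patient target is an input. Thus three questions remain. How should the work be shared? At what load should outside help be called? How many nurses should then be scheduled?

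Other staffing models treat absenteeism as exogenous (Whitt 2006), as heterogeneous across nurses (Wang and Gupta 2014), or as dependent on the roster through its mean (Ryu and Jiang 2019). Queueing studies of ratio policies focus on patient delays (de Véricourt and Jennings 2011, Yankovic and Green 2011). To our knowledge, none of this work optimizes the control of a cascade of absences.

With equal sharing and no outside help, our cascade is the fiber bundle model of Daniels (1945). Related optimization studies use known thresholds to redistribute load (Biswas and Sen 2015), or choose capacities while taking equal redistribution as given (Zhang and Yağan 2016). In our problem the thresholds are hidden and the redistribution rule is the decision.

The closest mathematical work concerns cost sharing, where an agent who refuses her share leaves it to the others. Moulin and Shenker (2001) show that Shapley value shares minimize the worst-case welfare loss among cross-monotonic methods. For i.i.d. values with a monotone hazard rate, Mutuswami (2004) shows that egalitarian shares maximize the probability that a given coalition accepts unanimously. That result concerns a single round of the cascade. For the whole cascade with a fixed total cost, Wang et al. (2020) prove that equal shares are optimal for two or three agents, under log-concavity and further conditions, and for four agents with uniform values. For larger groups they give numerical bounds. Our proof uses the interchange method of stochastic dynamic programming (see Ross 1983), and our first result resembles the optimality of shortest-queue routing under increasing hazard rates (Weber 1978).

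For i.i.d. tolerances with a non-decreasing hazard rate, we make the following contributions.

1. Among policies that use outside help only as a last resort, equal sharing stochastically maximizes attendance. The hazard condition is also necessary for this to hold at every roster and census (Proposition 1).

2. With convex workload costs and a linear cost of outside help, equal sharing up to an explicit fixed ratio is optimal among all adaptive policies (Proposition 2). A ratio rule of the kind GSS assume is therefore optimal in the presence of feedback.

3. The optimal cost is convex in the roster size (Proposition 3). It lies within a constant, independent of the size of the unit, of an explicit combination of exogenous nursevendor costs (Proposition 4).

4. For symmetric concave costs, equal shares are optimal among Moulin mechanisms for any number of agents (Proposition 5). This settles the log-concave case left open by Wang et al. (2020).

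Section 2 presents the model, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Absenteeism with Feedback: A Model

### 2.1. Nurses and Assignment Policies

A unit schedules $y$ nurses. The census $D$, a non-negative integer with finite mean, becomes known later, but before attendance is settled.

Nurse $i$ has a private *tolerance* $\theta_i$, the largest number of patients for which she will come to work. Tolerances are i.i.d. and independent of $D$. The value $\theta_i=-1$ represents an absence unrelated to workload, which is revealed at the outset. Let $\gamma(s)$ be the absenteeism rate at a load of $s$ patients, and write

$$p(s)=1-\gamma(s)=\text{Prob}(\theta_i\ge s)>0,\qquad h(s)=1-\frac{p(s+1)}{p(s)}.$$

The *absence hazard* $h(s)$ is the probability that one more patient drives away a nurse who would accept $s$. No nurse may have more than $m\ge1$ patients, where $m$ is a legal or physical limit and can be arbitrarily large. Our main assumption is

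$$h(0)\le h(1)\le\dots\le h(m-1). \tag{1}$$

It holds, for example, for logit and probit models whose index increases linearly in the number of patients per nurse.

Available nurses start with accepted load $x_i=0$. The manager repeatedly chooses a remaining nurse with $x_i<m$ and makes her an *offer* of load $x_i+1$. If this is within her tolerance, $x_i$ rises by one. Otherwise she is absent for the shift, and all her patients become unassigned.

The manager may stop at any time. Let $N$ be the number of nurses remaining at that point. They receive final integer loads $0\le z_i\le x_i$, and the other $A=D-\sum_i z_i\ge0$ patients are covered by outside nurses. A *policy* is any rule for these choices, possibly randomized and dependent on the whole history. It may hold nurses in reserve, isolate teams from one another, or test a nurse at a high load and relieve her later.

The *ratio policy* $\pi_t$ always makes its offer to a least-loaded nurse. It stops when $\sum_i x_i=D$ or when every remaining nurse has $t$ patients, and it sets $z_i=x_i$. Since loads never fall under $\pi_t$, a nurse gains nothing by withdrawing early or by accepting more than she can tolerate.

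### 2.2. Costs

Each scheduled nurse costs $w_r>0$, each absence costs $a\ge0$, and each patient covered from outside costs $w>0$. A nurse who works with $s$ patients generates a cost $c(s)$, reflecting fatigue and quality of care. The function $c$ is convex and non-decreasing, with $c(0)=0$. The unit minimizes

$$W(y)=w_ry+\mathbf E\,K(y,D),\qquad K(y,D)=\min_{\text{policies}}\mathbf E\Big[\sum_i c(z_i)+a(y-N)+wA\,\Big|\,D\Big]. \tag{2}$$

The case $c\equiv0$, $a=0$ corresponds to the wage-only objective of GSS.

## 3. The Vicious Cycle: Implications for Nurse Staffing

### 3.1. Workload Assignment: Equal Loads Maximize Attendance

Call a policy *exhaustive* if it stops only when $\sum_i x_i\ge D$ or every remaining nurse has accepted $m$ patients.

**Proposition 1.** *a) Suppose (1) holds. For all $y$, $D$ and $k$, the policy $\pi_m$ maximizes $\text{Prob}(N\ge k)$ over all exhaustive policies.*

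*b) If (1) fails, then the conclusion of a) fails for $y=k=2$ and some $D$.*

One might hope to contain a cascade by shielding part of the staff from it. Under (1), no such scheme improves attendance. In particular, $\pi_m$ minimizes the expected nurse shortage $\mathbf E(\lceil D/m\rceil-N)^+$ among exhaustive policies.

The policy does not depend on $\gamma$. It therefore remains optimal when an unobserved common shock, such as bad weather, shifts all tolerances, provided they are i.i.d. and satisfy (1) conditional on the shock.

### 3.2. Outside Help: The Optimal Ratio

A nurse who refuses load $s+1$ leaves $s+1$ patients to be placed. If her colleagues also have load $s$, each placement causes a new absence with probability $h(s)$. We therefore call

$$R(s)=(s+1)h(s)$$

the *reproduction number* of absenteeism. With $\Delta c(s)=c(s+1)-c(s)$, define

$$\mu(s)=\Delta c(s)+\frac{h(s)\,\big[a+s\,\Delta c(s)-c(s)\big]}{1-R(s)} \tag{3}$$

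if $s<m$ and $R(s)<1$, and $\mu(s)=\infty$ otherwise. The first term is the direct cost of one more patient. The second is the cost of the absences that patient causes, amplified by the multiplier $1/(1-R(s))$. The bracket is non-negative and non-decreasing by convexity, so $\mu$ is non-decreasing under (1).

**Proposition 2.** *Suppose (1) holds, and let*

$$r=\min\{s\ge0:\ \mu(s)\ge w\}. \tag{4}$$

*For every roster $y$ and census $D$, the ratio policy $\pi_r$ attains the minimum in (2).*

The same ratio is thus optimal for a small ward and a large department, on quiet days and busy ones, and however many nurses have already called in absent.

A manager who ignores endogeneity compares $w$ with $\Delta c(s)\le\mu(s)$, and so chooses a ratio at least as high as $r$. The error can be large. Let $c\equiv0$ and $a=0$, and write $Q(s)=sp(s)$. Then $r$ maximizes $Q$ on $\{0,\dots,m\}$, while this manager uses $\pi_m$.

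Suppose $D\to\infty$ with $yQ(r)/D\to1-\varepsilon$, where $0<\varepsilon<1$. By the law of large numbers, the accepted load stays below $yQ(r)+o(y)$ throughout either policy. Hence $\pi_r$ sends a fraction $\varepsilon$ of the patients outside, while $\pi_m$ sends a fraction $1-(1-\varepsilon)Q(m)/Q(r)$. If $Q(m)$ is small, a slight shortage becomes a collapse.

### 3.3. The Optimal Staffing Level

Let $S_t(y,D)$ be the expected number of outside patients under $\pi_t$, so that $S_0=D$. Define the non-negative weights

$$\beta_0=\min(\mu(0),w),\qquad \beta_t=\min(\mu(t),w)-\min(\mu(t-1),w),\quad t\ge1.$$

**Proposition 3.** *Suppose (1) holds.*

*a) The cost of scheduling $y$ nurses is*

$$W(y)=\big(w_r+a\gamma(0)\big)y+\sum_{t=0}^r\beta_t\,\mathbf E\,S_t(y,D). \tag{5}$$

*b) $W$ is convex, and its smallest minimizer is*

$$y^*=\min\Big\{y\ge0:\ \sum_{t=1}^r\beta_t\,\mathbf E\big[S_t(y,D)-S_t(y+1,D)\big]\le w_r+a\gamma(0)\Big\}. \tag{6}$$

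*This level is non-increasing in $w_r$, non-decreasing in $w$, and non-decreasing in $D$ in the usual stochastic order.*

An extra nurse lightens her colleagues' loads and makes them more likely to attend, so one might expect increasing returns to staffing. Proposition 3 shows that this never happens when the ratio is chosen optimally. GSS justify a greedy search in their model under a condition that links the absenteeism rate to the demand distribution. Here no condition on the shape of the census distribution is needed.

### 3.4. Exogenous Formulas vs. Optimal Staffing

Let $N_t$ be binomial with parameters $y$ and $p(t)$, and put

$$B_t(y,D)=\mathbf E\big[(D-tN_t)^+\mid D\big].$$

This is the shortage, measured in patients, of a nursevendor with *exogenous* absenteeism rate $\gamma(t)$. When $Q(s)<Q(t)$ for all $s<t$, define

$$\kappa_t=\max_{0\le s<t}\frac{t^2q_s(1-q_s)}{4(tq_s-s)},\qquad q_s=\frac{p(t)}{p(s)}.$$

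**Proposition 4.** *a) Let $1\le t\le m$ and suppose $Q(s)<Q(t)$ for all $s<t$. Condition (1) is not required. Then $S_t(y,D)\le B_t(y,D)$, and every policy that offers no load above $t$ has $\mathbf E[A\mid D]\ge B_t(y,D)-\kappa_t$.*

*b) Suppose (1) holds, and let $\widetilde W$ be (5) with each $S_t$ replaced by $B_t$. Then, for all $y$,*

$$0\le\widetilde W(y)-W(y)\le\sum_{t=1}^r\beta_t\kappa_t .$$

*In particular, any minimizer of $\widetilde W$ is optimal to within this constant.*

With wage-only costs, $\beta_r$ is the only non-zero weight. The exogenous model of GSS is then accurate up to a constant, provided it uses the absenteeism rate *at the full ratio*, $\gamma(r)$, rather than the average rate across shifts.

Part a) also covers the curve fitted by GSS. Their index is linear in nurses per patient, so in terms of load it reads $\gamma(s)=1/(1+e^{1.533+10.01/s})$. This curve does not satisfy (1). However, for $m=10$, roughly the average load in their calibration, $Q$ is increasing and $\kappa_{10}\approx0.25$. Thus $\pi_{10}$ minimizes expected outside coverage to within about a quarter of a patient, for every roster and census. The reproduction number at that load is about $0.08$, so the implied feedback is mild.

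### 3.5. A Consequence for Cost Sharing

Suppose $y$ agents have private values $v_i\ge0$ for a service. Serving $k$ of them costs $C(k)$, where $C$ is concave and non-decreasing and $C(0)=0$.

A *cross-monotonic method* assigns shares $\xi_i(S)\ge0$ to the members of each set $S$. The shares sum to $C(|S|)$ and satisfy $\xi_i(S)\ge\xi_i(S')$ for $i\in S\subseteq S'$. The associated *Moulin mechanism* serves the largest set $S^*$ such that $v_i\ge\xi_i(S^*)$ for all $i\in S^*$. Up to welfare equivalence, these are all the budget-balanced, group-strategyproof mechanisms with voluntary participation, no positive transfers and consumer sovereignty (Moulin and Shenker 2001).

**Proposition 5.** *Let the values be i.i.d. with a continuous, log-concave survival function. Among all Moulin mechanisms, the one with equal shares $\xi_i(S)=C(|S|)/|S|$ maximizes both $\text{Prob}(|S^*|\ge k)$, for every $k$, and the expected welfare $\mathbf E\big[\sum_{i\in S^*}v_i-C(|S^*|)\big]$.*

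The excludable public project of Wang et al. (2020) is the case $C(k)=1$ for $k\ge1$. A log-concave density has a log-concave survival function, so Proposition 5 removes both their restriction on the number of agents and their additional conditions on the distribution.

## 4. Discussion

Under an increasing absence hazard, the staffing problem with feedback separates into three simple decisions. Patients should be shared equally, outside help should begin at the ratio (4), and the roster should be set by the marginal rule (6). The analysis also suggests what to estimate: the level and slope of absenteeism on heavily loaded shifts, which together determine the reproduction number.

The results are exact, but they concern a stylized model that we have not tested on new data. We assume that nurses learn their loads before committing to attend, whereas in GSS they react to the expected census. We also assume that a withdrawal is final, that nurses are statistically identical, and that outside help is available at a constant unit price. We make no optimality claim for nurse-specific hazards, limited agency capacity, or fatigue that carries across shifts.

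## Appendix

### Notation and Two Lemmas

A *state* $x$ lists the accepted loads of the remaining nurses. Write $|x|$ for the number of these nurses and $\|x\|$ for their total load. Let $x+i$ and $x-i$ be the states after nurse $i$ accepts or refuses an offer.

Given any history, the remaining tolerances are independent, each conditioned only on $\theta_i\ge x_i$. Our problems are therefore finite Markov decision problems, and their value functions are symmetric in the nurses. Every offer reduces $\sum_i(m+1-x_i)$, and all inductions over states use this quantity.

For a charge $\eta\ge0$ per offer, define

$$T_iJ(x)=\eta+(1-h(x_i))J(x+i)+h(x_i)J(x-i),\qquad x_i<m.$$

These operators are monotone, and $T_iT_j=T_jT_i$ for $i\ne j$. The next two lemmas assume (1), and allow $h$ to take any values in $[0,1]$.

**Lemma A1.** *Let $\phi$ be non-increasing, let $\mathcal C$ be a set of states, and let $J$ be a symmetric function such that*

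*(i) $J(u)\ge\phi(|u|)$ for all $u$, with equality on $\mathcal C$;*

*(ii) $J(u+k)\le J(u)\le T_kJ(u)$ whenever $u_k<m$.*

*Let $x_j<x_i<m$. Then $T_jJ(x)\le T_iJ(x)$ in each of two cases: (a) both $x+i$ and $x+j$ lie in $\mathcal C$; (b) $J=T_jJ$ at both $x+i$ and $x-i$.*

*Proof.* In case (b),
$$T_iJ(x)=T_iT_jJ(x)=T_jT_iJ(x)\ge T_jJ(x).$$
In case (a), for $k\in\{i,j\}$,
$$T_kJ(x)=\eta+\phi(|x|)+h(x_k)\big[J(x-k)-\phi(|x|)\big].$$
Up to relabeling, $x-j$ is obtained from $x-i$ by raising one load from $x_j$ to $x_i$. By (i) and (ii),
$$0\le J(x-j)-\phi(|x|)\le J(x-i)-\phi(|x|).$$
Since $h(x_j)\le h(x_i)$, the claim follows. □

Now let $G$ be concave and non-decreasing with $G(0)=0$. Call a state with $k$ nurses *covered* if, for each $n\le k$, every $n$ of its nurses have total load at least $G(k)-G(k-n)$. Call it *final* if it is covered or all its loads equal $m$.

**Lemma A2.** *Let $\phi$ be non-increasing, let $\eta\ge0$, and let $H$ be the number of offers made. Among policies that stop only at final states, $\mathbf E[\phi(N)+\eta H]$ is minimized by always making the offer to a least-loaded nurse and stopping at the first final state.*

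*Proof.* We use three facts.

(F1) Raising a load in a final state gives a final state.

(F2) If $x_j<x_i$ and $x+i$ is covered, so is $x+j$. Indeed, $x+j$ arises from $x+i$ by moving one unit from a load to another that is smaller by at least two. This cannot reduce the sum of the $n$ smallest loads.

(F3) If $u$ is non-empty and covered, adding a nurse with load at least $\min u$ gives a covered state. To see this, let $k=|u|$. By concavity, any $n$ old nurses carry at least
$$G(k)-G(k-n)\ge G(k+1)-G(k+1-n).$$
The new nurse carries at least $G(k)-G(k-1)\ge G(k+1)-G(k)$. Together with any $n-1$ old nurses, she therefore carries at least $G(k+1)-G(k+1-n)$.

Let $J$ be the optimal value and $\mathcal C$ the set of covered states. Condition (i) of Lemma A1 and the inequality $J\le T_kJ$ are immediate. We next show that

$$J(x+i)\le T_iJ(x). \tag{A1}$$

This is clear if $h(x_i)=0$. Otherwise, start from $x+i$, ignore nurse $i$, and follow an optimal policy for $x-i$. Then make offers to nurse $i$ until she leaves or reaches $m$. The resulting state is final, either by (F3) or because all loads equal $m$, or because she has left. Her presence cannot increase $\phi(N)$. Each extra offer is refused with probability at least $h(x_i)$, so
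$$J(x+i)\le J(x-i)+\eta/h(x_i),$$
which gives (A1).

The inequality $J(x+i)\le J(x)$ now follows by induction. If $x$ is final, use (F1). Otherwise $J(x)=T_kJ(x)$ for some $k$. If $k=i$, use (A1). If $k\ne i$, then $J(x+i)\le T_kJ(x+i)\le T_kJ(x)$ by the induction hypothesis. Thus (ii) holds.

Finally, we show by induction that $J(x)=T_jJ(x)$ whenever $x$ is not final and $j$ is least loaded. By symmetry, it suffices to compare $j$ with a nurse $i$ such that $x_j<x_i<m$.

Both $x+i$ and $x-i$ contain the load $x_j<m$, so each is final only if it is covered. The state $x-i$ is not covered, since otherwise $x$ would be covered by (F3). If $x+i$ is covered, (F2) gives case (a) of Lemma A1. If it is not, the induction hypothesis gives case (b). □

### Proof of Proposition 1

a) Take $G(k)=D$ for $k\ge1$. A non-empty state is then covered exactly when $\|x\|\ge D$. Apply Lemma A2 with $\eta=0$ and $\phi(n)=\mathbf 1\{n<k\}$.

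b) If (1) fails, then $h(s+1)<h(s)$ for some $s\le m-2$. Equivalently, $p(s)p(s+2)>p(s+1)^2$. Let $y=2$ and $D=2s+2$. Under $\pi_m$, both nurses attend with probability $p(s+1)^2$. Under an exhaustive policy that first tries the loads $s$ and $s+2$, they both attend with probability $p(s)p(s+2)$. □

### Proof of Proposition 2

Assume $D\ge1$, since the case $D=0$ is trivial. We bound the cost of every policy from below by a function of its last state, with equality for $\pi_r$. We then show that $\pi_r$ minimizes the expected value of this bound.

*Step 1: a supporting slope.* For $\lambda\in[0,w]$, put
$$\omega=w-\lambda,\qquad b=a+\lambda r-c(r),\qquad \delta(s)=\omega(1-R(s))-b\,h(s).$$
We claim that $\lambda$ can be chosen so that

$$c(z)\ge c(r)+\lambda(z-r)\quad\text{for }z=0,\dots,m, \tag{A2}$$

$$\delta(s)\ge0\ \text{ for }s<r,\qquad \delta(s)\le0\ \text{ for }r\le s<m. \tag{A3}$$

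If (A2) holds, taking $z=0$ gives $b\ge0$, so $\delta$ is non-increasing in $s$. It therefore suffices to check (A3) at $r-1$ and $r$. Also, if $s\in\{r-1,r\}$, $\lambda=\Delta c(s)$ and $R(s)<1$, then (3) gives
$$\delta(s)=(1-R(s))(w-\mu(s)).$$

If $r\ge1$, the slope $\lambda_-=\Delta c(r-1)\le\mu(r-1)<w$ thus gives $\delta(r-1)\ge0$. If $r<m$, the slope $\lambda_+=\min(w,\Delta c(r))$ gives $\delta(r)\le0$. This is immediate when $\lambda_+=w$ or $R(r)\ge1$, and follows from the last identity otherwise.

Take $\lambda=\lambda_+$ if $r=0$, and $\lambda=\lambda_-$ if $r=m$. In all other cases, take the largest $\lambda\in[\lambda_-,\lambda_+]$ with $\delta(r-1)\ge0$. By continuity, either $\lambda=\lambda_+$ or $\delta(r-1)=0$, and both imply $\delta(r)\le0$. Each of these choices satisfies (A2) by convexity.

*Step 2: a lower bound.* Let $\hat c$ be the piecewise linear interpolation of $c(z)-\lambda z$ on $[0,r]$, extended as a constant on $[r,\infty)$. It is convex and non-increasing, with $\hat c(0)=0$ and $\hat c(r)=a-b$. By (A2), $\hat c(z)\le c(z)-\lambda z$ for $z=0,\dots,m$. Define
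$$\phi(k)=\lambda D+a(y-k)+k\,\hat c(D/k),\qquad \phi(0)=\lambda D+ay,$$
$$\Phi(x)=\phi(|x|)+\omega(D-\|x\|)^+.$$

A policy that stops at $x$ incurs the cost

$$\lambda D+a(y-N)+\sum_i\big(c(z_i)-\lambda z_i\big)+\omega A\ \ge\ \Phi(x). \tag{A4}$$

Here we used Jensen's inequality, the monotonicity of $\hat c$, and the bounds $\sum_iz_i\le D$ and $A\ge(D-\|x\|)^+$.

For $\pi_r$, (A4) is an equality. Either its loads are at most $r$, differ by at most one and sum to $D$, or they all equal $r$ and $Nr<D$.

We also have

$$0\le\phi(k-1)-\phi(k)\le b,\qquad\text{and}\qquad \phi(k)=\phi(0)-kb\ \text{ if }kr\le D. \tag{A5}$$

Indeed, $\phi(k-1)-\phi(k)=a+(k-1)\hat c(D/(k-1))-k\hat c(D/k)$, where the middle term is zero for $k=1$. This is at least $a$, by convexity and $\hat c(0)=0$. It is at most $a-\hat c(D/k)\le b$, by monotonicity. The last part of (A5) holds because $\hat c(D/k)=a-b$ when $D/k\ge r$.

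*Step 3: minimizing the bound.* Let $J(x)$ be the least expected terminal value of $\Phi$ from state $x$. With $\eta=0$,
$$J=\min\big(\Phi,\ \min_iT_iJ\big).$$
Condition (i) of Lemma A1 holds with $\mathcal C=\{x:\|x\|\ge D\}$.

Adding a nurse or raising a load never increases $\Phi$. Ignoring nurse $i$ therefore shows that $J(x+i)\le J(x-i)$, which gives (A1). The induction following (A1) then gives $J(x+i)\le J(x)$; when stopping is optimal at $x$, we use $\Phi(x+i)\le\Phi(x)$. Thus (ii) holds.

We now show by induction that the action of $\pi_r$ is optimal in every state.

*Case 1: $\|x\|\ge D$.* Stopping is optimal by (i).

*Case 2: $\|x\|<D$ and all loads are at least $r$.* Then $|x|r<D$. By (A5), the function
$$\Lambda(u)=\phi(0)-b|u|+\omega(D-\|u\|)$$
satisfies $\Lambda\le\Phi$ on all states reachable from $x$, with equality at $x$. On these states $T_i\Lambda(u)-\Lambda(u)=-\delta(u_i)\ge0$ by (A3). Hence $J(x)\ge\Lambda(x)=\Phi(x)$, and stopping is optimal.

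*Case 3: $\|x\|<D$ and a least-loaded nurse $j$ has $x_j<r$.* By (A5) and (A3),
$$T_jJ(x)-\Phi(x)\le T_j\Phi(x)-\Phi(x)\le-\omega(1-h(x_j))+h(x_j)(b+\omega x_j)=-\delta(x_j)\le0.$$
So an offer to $j$ is at least as good as stopping. Now let $x_j<x_i<m$. If $\|x\|=D-1$, case (a) of Lemma A1 applies. If $\|x\|\le D-2$, both $x+i$ and $x-i$ fall under Case 3 with $j$ least loaded, so case (b) applies by induction. Thus $J(x)=T_jJ(x)$.

The policy $\pi_r$ therefore minimizes $\mathbf E\Phi$. Since it attains equality in (A4), it is optimal. □

### Proof of Proposition 3

a) An offer to a nurse with load $s<r$ changes the expected total load by $1-R(s)$. It changes the expected value of $\sum_ic(x_i)+a(y-|x|)$ by
$$(1-h(s))c(s+1)-c(s)+a\,h(s)=\mu(s)(1-R(s)).$$

With a fixed tie-breaking rule, $\pi_0,\pi_1,\dots,\pi_r$ are successive initial segments of one run. The offers made between the ends of $\pi_s$ and $\pi_{s+1}$ are exactly those to nurses with load $s$. Hence
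$$K(y,D)=a\gamma(0)y+\sum_{s<r}\mu(s)(S_s-S_{s+1})+wS_r.$$
Summation by parts gives (5).

b) Fix $1\le t\le r$. For $s<t$ we have $R(s)<1$, and so
$$Q(s+1)-Q(s)=p(s)(1-R(s))>0.$$

Let $U(x,d)$ be the expected number of outside patients when $\pi_t$ starts from a state $x$ with loads at most $t$ and with $d$ patients unassigned. Call $x$ *full* if all its loads equal $t$; this includes the empty state. Write $x\preceq x'$ if, after both lists are padded with $\infty$ to a common length and sorted, $x$ is coordinatewise at most $x'$. Thus $x'$ has weakly fewer and more heavily loaded nurses.

*Step 1: $U(x,d)\le U(x',d')$ whenever $x\preceq x'$ and $d\le d'$.* Each offer changes the expected number of unassigned patients by $R(s)-1<0$. So $U(x,d)\le d$, with equality if $x$ is full. This proves the claim if $d=0$ or $x'$ is full.

Otherwise, the least loads satisfy $\ell\le\ell'<t$. By (1), we can couple the next offers so that a refusal in $x$ implies a refusal in $x'$. An acceptance raises the least load by one and reduces the unassigned count by one. A refusal replaces that load by $\infty$ and adds it to the unassigned count. All three possible joint outcomes preserve both inequalities, so induction completes the step.

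*Step 2: $U(x,d)/d$ is non-decreasing in $d\ge1$.* Using the same tolerances and tie-breaking for every $d$, let $X_d$ be the last state of the run from $(x,d)$. The run with $d+1$ patients passes through $X_d$. At that point either exactly one patient is unassigned, or $X_d$ is full and the final shortage is larger by one. In both cases,
$$U(x,d+1)-U(x,d)=\mathbf E\,U(X_d,1).$$
Since $X_d\preceq X_{d+1}$, Step 1 shows that $U(x,\cdot)$ is convex. As $U(x,0)=0$, the claim follows.

By Steps 1 and 2,
$$\psi(x,\ell)=p(\ell)\,U(x,\ell)=Q(\ell)\,\frac{U(x,\ell)}{\ell}$$
is non-negative and non-decreasing in both $x$ and $\ell\in\{1,\dots,t\}$.

*Step 3: the value of one more nurse.* Let $D\ge1$. Implement $\pi_t$ by going through the slots $(\ell,i)$, for $\ell=1,\dots,t$ and $i=0,\dots,y+1$, in lexicographic order. In slot $(\ell,i)$, nurse $i$ is offered load $\ell$ if she is scheduled and has not withdrawn.

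Schedule nurses $0,1,\dots,y$, and consider an auxiliary run in which nurse $0$ is present and accepts every offer. Let $\tau$ be the first slot at which the total load reaches $D$, or the last slot if it never does. After slot $\tau$, let $L\ge1$ be the load of nurse $0$ and let $X$ be the state of the others. Both are independent of $\theta_0$. We claim that

$$S_t(y,D)-S_t(y+1,D)=\mathbf E\,\psi(X,L). \tag{A6}$$

Compare the actual runs with and without nurse $0$.

- If $\theta_0<L$, she withdraws before the census is covered, and the two runs end identically.
- If $\theta_0\ge L$ and the auxiliary total reaches $D$, the run with her has no shortage. The run without her continues from $(X,L)$ and has expected shortage $U(X,L)$.
- If $\theta_0\ge L$ and the total never reaches $D$, then $L=t$ and $X$ is full. She reduces the shortage by $t=U(X,L)$.

Since $\theta_0\ge L$ has conditional probability $p(L)$, this proves (A6).

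*Step 4: monotonicity.* Add nurse $y+1$ to the auxiliary run. The total load after each slot can only rise, so $\tau$ can only move earlier. Then $L$ weakly decreases, and $X$ weakly decreases in the order $\preceq$. Thus (A6) is non-increasing in $y$. Likewise, increasing $D$ can only delay $\tau$, so (A6) is non-decreasing in $D$. For $D=0$ the difference on its left side is zero.

By (5), $W$ is convex. Since $W(y)\ge w_ry$, a minimizer exists, and the smallest one is (6). The comparative statics follow because (A6) is non-negative and non-decreasing in $D$, while $r$ and every $\beta_t$ are non-decreasing in $w$. □

### Proof of Proposition 4

a) Realize $N_t$ as the number of scheduled nurses with $\theta_i\ge t$. Under $\pi_t$, either $A=0$ or $A=D-tN_t$. Hence $S_t\le B_t$.

Now suppose a policy offers no load above $t$ and stops at $x$. Every absent nurse has $\theta_i<t$, so
$$Z:=tN_t-\|x\|=\sum_{i\text{ remaining}}\big(t\,\mathbf 1\{\theta_i\ge t\}-x_i\big),\qquad (D-tN_t)^+\le A+(-Z)^+.$$

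If $x$ is empty, then $Z=0$. Otherwise, conditional on the history, $Z$ has mean $M=\sum_i(tq_{x_i}-x_i)>0$ and variance
$$\sum_it^2q_{x_i}(1-q_{x_i})\le4\kappa_tM.$$
The elementary inequality $(-Z)^+\le(Z-M)^2/(4M)$ gives $\mathbf E(-Z)^+\le\kappa_t$, as required.

b) The function $Q$ is strictly increasing on $\{0,\dots,r\}$. Part a), applied to $\pi_t$, thus gives $0\le B_t-S_t\le\kappa_t$ for $1\le t\le r$. Also $B_0=S_0$. Substituting in (5) proves the bound. □

### Proof of Proposition 5

Fix $\varepsilon>0$. Put $\theta_i=\lfloor v_i/\varepsilon\rfloor$ and $G=C/\varepsilon$, and choose an integer $m>G(y)$. Log-concavity gives (1), with the convention $h(s)=1$ when $p(s+1)=0$. By the choice of $m$, a state is final exactly when it is covered.

Given a cross-monotonic method $\xi$, consider the following policy. While the remaining set is $S$ and some $i\in S$ has $\varepsilon x_i<\xi_i(S)$, make an offer to the first such $i$. This policy stops at a covered state, because for $I\subseteq S$,
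$$\sum_{i\in I}\xi_i(S)=C(|S|)-\sum_{i\in S\setminus I}\xi_i(S)\ge C(|S|)-C(|S\setminus I|).$$
It has two properties.

(P1) Any load $s$ offered to agent $i$ while the remaining set is $S$ satisfies $\varepsilon s\le\xi_i(S)+\varepsilon$.

(P2) The last set $S_\varepsilon$ satisfies $\varepsilon x_i\ge\xi_i(S_\varepsilon)-\varepsilon$ for all $i\in S_\varepsilon$.

The least-loaded policy of Lemma A2 has the same two properties, with $\xi$ taken to be equal shares. For (P1), a state with $k$ loads, all at least $G(k)/k$, is already covered, since $G(k)-G(k-n)\le nG(k)/k$. For (P2), the last loads differ by at most one and sum to at least $G(k)$.

Consider any policy that satisfies (P1) and (P2) for a method $\xi$, and let $S^*$ be the set served by the corresponding Moulin mechanism. Almost surely, no $v_i$ equals any of the finitely many shares. Fix such values, and let $\varepsilon$ be smaller than every distance between a value and a share.

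While all members of $S^*$ remain, (P1) and cross-monotonicity imply that each of them accepts every offer. Hence $S^*\subseteq S_\varepsilon$. By (P2), each $i\in S_\varepsilon$ has $v_i\ge\xi_i(S_\varepsilon)-\varepsilon$, and therefore $v_i\ge\xi_i(S_\varepsilon)$. By the maximality of $S^*$, we get $S_\varepsilon=S^*$.

An agent outside $S^*$ receives $\theta_i+1$ offers. An agent in $S^*$ receives $x_i$ offers, and $|\varepsilon x_i-\xi_i(S^*)|\le\varepsilon$ by (P1), (P2) and cross-monotonicity. Thus, almost surely as $\varepsilon\to0$,
$$N\to|S^*|,\qquad \varepsilon H\to\sum_{i\notin S^*}v_i+C(|S^*|).$$
The second limit is $\sum_iv_i$ minus the welfare, and $\sum_iv_i$ has finite mean by log-concavity. Moreover, $\varepsilon H\le y(C(y)+\varepsilon)$ by (P1).

Apply Lemma A2, first with $\phi(n)=\mathbf 1\{n<k\}$ and $\eta=0$, and then with $\phi=0$ and $\eta=\varepsilon$. Letting $\varepsilon\to0$ and using bounded convergence proves both claims. □
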